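# The Joint Null Law of Projection Skewness and Kurtosis Across Dimensions, and the Minimal Penalty for Dimension Selection

Claude

*Autonomous unpublished manuscript*

**This article determines how much nongaussian structure appears by chance when a dimension is chosen by searching the leading principal components for the most skewed or most kurtotic projection. For $N$ gaussian observations, we find the joint law of the maximal index over all large candidate dimensions $p\le p^*$. After an explicit normalization, it is the law of a stationary max-stable sequence driven by chi-squared random walks. The approximation is uniform over all penalties, covariance matrices, and ambient dimensions. It requires $p^*=o(N^{1/2})$ for skewness and $p^*=o(N^{1/3})$ for kurtosis, and in neither case can $o$ be replaced by $O$. We deduce a necessary and sufficient condition for a penalty to exclude spurious dimensions, and a selector with asymptotically exact level.**

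## 1 Introduction

This article gives a null theory for choosing the number of principal components that are passed to independent component analysis. Koch and Naito (2007) proposed to maximize skewness or kurtosis over the span of the first $p$ components, subtract an estimate of the gaussian bias, and select the $p$ with the largest adjusted value. Their adjustment uses a limit in which $p$ is fixed. They replace the mean of that limit by an upper bound and leave open whether this changes the selection.

Behind their proposal is the question of whether the structure found by such a search is real. A selector compares many dependent statistics, so the answer requires the joint law of the whole profile over $p$. The range of $p$ must also be allowed to grow with the sample size.

We obtain this joint law. Each high local maximum of the index gains a chi-squared amount when a component is added. Different local maxima move independently and overtake one another, and the profile is their upper envelope. This description holds up to the order of dimension at which a single observation takes over the index.

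Throughout, $k=3$ refers to skewness and $k=4$ to kurtosis. For observations $X_1,\dots,X_N$ in $\mathbb R^d$, let $Z(p)_i$ be the sphered vector of the first $p$ sample principal component scores, with divisor $N$ in the sample covariance. The index of Malkovich and Afifi (1973) and its scaled version are

$$\hat\beta_k(p)=\max_{\alpha\in\mathbb S^{p-1}}\Big|\frac1N\sum_{i=1}^N\langle\alpha,Z(p)_i\rangle^k-3\delta_{k,4}\Big|,\qquad \hat T(p)=\sqrt{N/k!}\;\hat\beta_k(p).$$

We regard $\mathbb R^p$ as a coordinate subspace of $\mathbb R^{p+1}$. A *form* is a homogeneous polynomial $F$ of degree $k$, and $\|F\|_p=\max_{\mathbb S^{p-1}}|F|$.

Section 2 describes the profile under the null structure. Section 3 states the results and the resulting criterion, and section 4 compares them with earlier work. The proofs are in appendix A.

## 2 The PC-IC Profile

**2.1 Empirical Version.** The *null structure* is that the $X_i$ are independent $N_d(\mu,\Sigma)$ vectors. We search dimensions $p\le p^*$, where $p^*\le\min(N-1,\operatorname{rank}\Sigma)$. There is no other restriction on $d$ or $\Sigma$.

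Let $L_p\subset\mathbb R^N$ be spanned by the first $p$ left singular vectors of the centered data matrix. Then

$$\hat\beta_k(p)=\max\Big\{\Big|N^{-1}\sum_i v_i^k-3\delta_{k,4}\Big|:v\in L_p,\ |v|^2=N\Big\}.\tag{2.1}$$

The law of the centered data matrix is invariant under orthogonal maps of $\mathbb R^N$ that fix $\mathbf 1=(1,\dots,1)$. Hence $L_1\subset\dots\subset L_{p^*}$ is a uniformly distributed flag in $\mathbf 1^\perp$, and the law of the profile does not depend on $d$, $\mu$, or $\Sigma$. The same law results if $X_i\sim N(0,I_{p^*})$ and the first $p$ coordinates replace the first $p$ components.

**2.2 Gaussian Version.** Let

$$f(\alpha)=\sum_{i_1,\dots,i_k\ge1}g_{i_1\dots i_k}\alpha_{i_1}\cdots\alpha_{i_k},\qquad T(p)=\|f\|_p,$$

with independent standard normal coefficients. Then $\mathbb E f(\alpha)f(\alpha')=\langle\alpha,\alpha'\rangle^k$. For fixed $p$, $\hat T(p)$ converges in distribution to $T(p)$ (Machado, 1983; Baringhaus & Henze, 1991; Kuriki & Takemura, 2001). We define all the $T(p)$ from the same $f$.

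## 3 Selection of the Dimension

**3.1 Normalization and the Limit Sequence.** Let $z$ be the positive root of

$$(1+z)\log(1+z)=z(1+z/k).$$

This equation is equivalent to $\int_0^1(1-t)(1+zt)^{-1}dt=1/k$, so the root is unique. Substitution shows that $3/2<z<2$ for $k=3$ and $4<z<5$ for $k=4$. Put

$$G=\{k(1+z)\}^{-1/2},\qquad c=zG,\qquad E_0=(k+z)G.$$

Numerically, $(z,c,E_0)$ is $(1.817,0.625,1.657)$ for skewness and $(4.116,0.910,1.794)$ for kurtosis. These constants satisfy

$$cE_0=\log(1+z),\quad E_0=c+kG,\quad kE_0=G^{-1}+k(k-1)G,\quad ckG=\frac z{1+z}.\tag{3.1}$$

Define

$$m_p=E_0\sqrt p-\frac{\log\{\pi c^2(z+2-k)p\}}{2c\sqrt p},$$

$$\hat\eta_p=c\sqrt p\,\{\hat T(p)-m_p\},\qquad \eta_p=c\sqrt p\,\{T(p)-m_p\}.$$

For independent standard normal variables $g_1,g_2,\dots$, consider the random walk

$$W_j=\frac z{2(1+z)}\sum_{l=1}^j\Big(g_l^2-1-\frac zk\Big).\tag{3.2}$$

It satisfies $\mathbb Ee^{W_1}=1$, and hence $\gamma=\mathbb Ee^{W_1/2}<1$. Let $\{U_i\}$ be a Poisson process with intensity $e^{-x}dx$. Attach an independent copy $W^{(i)}$ of the walk to each point, and put

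$$\zeta_p=\max_i\{U_i+W_p^{(i)}\},\qquad p\ge0.$$

This is a stationary max-stable sequence with standard Gumbel margins, of the type introduced by Stoev (2008) and studied by Engelke and Kabluchko (2015).

**3.2 Theoretical Results.** A *boundary* is any sequence $(x_p)$ with values in $\mathbb R\cup\{\infty\}$. The suprema below are over all boundaries.

**Theorem 1.** *For $k=3,4$, as $n\to\infty$,*

$$\sup\big|P(\eta_p\le x_p\text{ for all }p\ge n)-P(\zeta_p\le x_p\text{ for all }p\ge n)\big|\to0.$$

Our main result is that the same law governs the data.

**Theorem 2.** *Assume the null structure, and let $k=3,4$. If $n\to\infty$, $n\le p^*$, and $(p^*)^{k-1}/N\to0$, then*

$$\sup\big|P(\hat\eta_p\le x_p\text{ for }n\le p\le p^*)-P(\zeta_p\le x_p\text{ for }n\le p\le p^*)\big|\to0.$$

In particular, $\hat\eta_p$ is asymptotically Gumbel when $p\to\infty$ and $p^{k-1}=o(N)$. The order of this restriction is optimal.

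**Theorem 3.** *Under the null structure, if $N\to\infty$ and $\liminf p^{k-1}/N>k!E_0^2$, then $\hat\eta_p\to\infty$ in probability.*

**3.3 Consequences for Penalties.** For a penalty $(b_p)$, call $p$ *spurious* if $\hat T(p)>b_p$ under the null structure.

**Corollary 1.** *Under the assumptions of theorem 2, let*

$$\Lambda=\sum_{p=n}^{p^*}\exp\{-c\sqrt p\,(b_p-m_p)\}.$$

*The probability that $[n,p^*]$ contains a spurious dimension tends to zero if and only if $\Lambda\to0$. It tends to one if and only if $\Lambda\to\infty$.*

For $b_p=E_0\sqrt p+a\log p/(c\sqrt p)$, the terms of $\Lambda$ are proportional to $p^{-a-1/2}$. The critical value is therefore $a=1/2$. Centering each dimension separately corresponds to $a=-1/2$.

**Corollary 2.** *Let $\theta=\mathbb E(1-\exp\max_{j\ge1}W_j)_+$. Under the null structure, if $p^*\to\infty$ and $(p^*)^{k-1}/N\to0$, then*

$$P\Big(\max_{2\le p\le p^*}\hat\eta_p\le\log(\theta p^*)+x\Big)\to\exp(-e^{-x}).$$

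*The maximizing dimension, divided by $p^*$, is asymptotically uniform on $(0,1)$.*

**3.4 The Resulting Criterion.** For a level $a\in(0,1)$, put

$$b_p=m_p+\frac{\log(\theta p^*)-\log\{-\log(1-a)\}}{c\sqrt p},\qquad \tilde p=\arg\max_{2\le p\le p^*}\{\hat T(p)-b_p\}.$$

Report $\tilde p$ if the maximum is positive, and report no structure otherwise. By corollary 2, the asymptotic level is exactly $a$. For any data, comparison with $p=p^*$ gives $\hat\beta_k(\tilde p)\ge\hat\beta_k(p^*)-O(\sqrt{p^*/N})$, so little of the available index is lost.

For comparison, the penalty of Koch and Naito is

$$UB_k(p)=LB_k(p)+\{(2k-2)/(3k-2)\}^{1/2}\,\mathbb E[\chi]\,(1-\Psi).$$

Here $LB_k\ge0$, and $\chi$ is the length of the vector of $\binom{p+k-1}k$ standardized coefficients of $f$. The tube volume $\Psi$ is at most the probability that $T(p)$ exceeds a fixed fraction of $\chi$, so it tends to zero. Thus $UB_k(p)$ grows at least like $p^{k/2}$, while the bias grows like $\sqrt p$. Their table gives $112.4$ for $k=3$ and $p=50$, whereas lemma 1 gives $\mathbb ET(50)\le11.72$.

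This substitution does affect the selection. Their selector obeys $UB_k(\hat p_k)\le\hat T(p^*)+UB_k(2)$. It is therefore $O_P(N^{1/k})$ whenever $\hat\beta_k(p^*)=O_P(1)$, regardless of which components carry the structure.

## 4 Related Approaches

For fixed dimension, Sun (1991) and Kuriki and Takemura (2001) approximate upper tails by the tube method. Azaïs, Dalmao, and De Castro (2026) give nonasymptotic tail bounds for a single $T(p)$. In growing dimension, Bickel, Kur, and Nadler (2018) study when gaussian data have nongaussian projections, and Al-Ghattas, Chen, and Sanz-Alonso (2025) find the order of the error of sample moment tensors. These growing-dimension results do not give limit distributions for the index.

The field $f$ is the spherical $k$-spin model. Its critical points were counted by Auffinger, Ben Arous, and Černý (2013) and Subag (2017). The closest result to ours is the Gumbel law of Subag and Zeitouni (2017) for $\max f$ in a single dimension. For $k=3$, it is the one-dimensional margin of theorem 1. It does not address dependence across dimensions or statistics computed from data. Sawhney and Sellke (2024) prove universality of the leading constant for independent coefficients. Theorem 2 concerns dependent coefficients and needs relative accuracy $o(1/p)$.

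For $k=2$, nested maxima are extreme eigenvalues of nested matrices. These decorrelate over about $p^{2/3}$ dimensions (Paquette & Zeitouni, 2017; Bao, Cipolloni, Erdős, Henheik, & Kolupaiev, 2025), while theorem 1 gives a correlation length of order one. A single chi-squared walk governs Akaike's criterion (Shibata, 1976). Here infinitely many walks compete, and $1+z/k$ takes the place of Akaike's constant 2.

Several ingredients of the proofs are borrowed:

- Lemma 1 is a simple case of Guerra's (2003) bound at zero temperature (see Chen & Sen, 2017).
- Lemma 2 repeats a first-moment calculation of Auffinger et al. and of Subag and Zeitouni.
- Bounding a conditioned field on slices, as in lemma 4, adapts an idea of Huang and Sellke (2023) to two different dimensions.
- Replacing summands inside a smooth maximum follows Chatterjee (2005) and Chernozhukov, Chetverikov, and Kato (2013). We reach the optimal range by smoothing over the local maxima only.

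## 5 Conclusion

The null profile of projection skewness or kurtosis has an explicit joint law, valid up to the optimal order of dimension. This law determines which penalties exclude spurious dimensions. We have not treated the law of the selector under nongaussian alternatives.

Two cautions apply in practice. First, the proofs use the gap $E_0-2\sqrt{(k-1)/k}$, which is only $0.024$ for skewness, so convergence may be slow. For small $p^*$, section 2.1 permits exact calibration by simulation. Second, the results concern global maxima. A search that stops at a local maximum makes the criterion conservative.

## Appendix A: Proof of Theoretical Results

The letters $C$ and $\delta$ denote large and small positive constants that do not depend on the dimensions or on $N$. Dimensions are assumed large. Gradients and Hessians are spherical unless stated otherwise. By polarization, derivatives of a form $F$ of any fixed order on $\mathbb S^{p-1}$ have operator norm at most $C\|F\|_p$.

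We write $\eta_p(F)=c\sqrt p(\|F\|_p-m_p)$. The *level* of a value $u$ in dimension $p$ is $x=c\sqrt p(|u|-m_p)$.

### A.1 The Gaussian Version

**Lemma 1.** *Let $Y$ be a centered gaussian field on $\mathbb S^{\nu-1}$ with covariance $\xi(\langle\alpha,\alpha'\rangle)$, where $\xi$ is a polynomial with nonnegative coefficients and $\xi(0)=0$. For all $\beta,y>0$,*

$$\mathbb E\max Y\le\frac\nu{2\beta}\log(1+y)+\frac\beta2\Big\{\xi(1)+\frac{\xi'(1)}y\Big\}.$$

**Proof of Lemma 1.** Let $g_0\in\mathbb R$ and $g\in\mathbb R^\nu$ be standard gaussian and independent of $Y$. On $[-1,1]$ we have $t^j\ge1-j(1-t)$. So $Y+\{\xi'(1)-\xi(1)\}^{1/2}g_0$ has the same variance as $\xi'(1)^{1/2}\langle g,\alpha\rangle$ and covariances at least as large. Slepian's inequality gives

$$e^{\beta^2\{\xi'(1)-\xi(1)\}/2}\,\mathbb Ee^{\beta\max Y}\le\mathbb Ee^{\beta\xi'(1)^{1/2}|g|}.$$

The last exponent is at most $y|g|^2/\{2(1+y)\}+\beta^2\xi'(1)(1+y)/(2y)$. Integrate and apply Jensen's inequality. ∎

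Taking $\beta=c\sqrt p$ and $y=z$ gives $\mathbb E\max_{\mathbb S^{p-1}}f\le E_0\sqrt p$. By gaussian concentration,

$$P\{T(p)>E_0\sqrt p+y\}\le2e^{-y^2/2}.\tag{A.1}$$

Now condition on $e_1$ being a critical point on $\mathbb S^{p-1}$ with value $u>0$ of level $x$. The conditioned field can be realized as

$$f^x(\alpha)=f(\alpha)+\{u-f(e_1)\}\alpha_1^k-\alpha_1^{k-1}\langle v,\alpha\rangle,\qquad v=\sum_{a=2}^p\partial_af(e_1)e_a.\tag{A.2}$$

For $q\ge p$, its Hessian at $e_1$ on $\mathbb S^{q-1}$ is $-A_q$, where

$$A_q=kuI-\sqrt{k(k-1)}\,M_{q-1}.$$

Here $M_{q-1}$ is a gaussian orthogonal ensemble matrix with off-diagonal variance one. Put $\Delta=|\det A_p|/\mathbb E|\det A_p|$.

We use the Kac–Rice formula (Azaïs & Wschebor, 2009, chap. 6) in the following form. Antipodal pairs of critical points have intensity

$$\rho_p(x)=\frac{2^{1-p/2}(k-1)^{(p-1)/2}}{c\sqrt p\,\Gamma(p/2)}\,e^{-u^2/2}\,\mathbb E\Big|\det\Big(\sqrt{\tfrac k{k-1}}\,uI-M_{p-1}\Big)\Big|$$

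at level $x$. To count only pairs with a property that is unaffected by signs, multiply $\rho_p(x)$ by the $\Delta$-weighted probability of that property for the field conditioned at a uniform point. If the property is invariant under orthogonal maps of $\mathbb R^p$, the point may be taken to be $e_1$.

**Lemma 2.** *There is $\delta_0>0$ such that $\mathbb E\Delta^2\le C$ and $\rho_p(x)\le Ce^{-x}$ in the window $|u/\sqrt p-E_0|\le\delta_0$. Moreover, $\rho_p(x)=\{1+o(1)\}e^{-x}$ uniformly for $|x|\le3\log p$.*

**Proof of Lemma 2.** Put $\nu=p-1$ and $s=u\sqrt{k/(k-1)}=\sqrt\nu(w+1/w)$, with $w>1$. At $u=E_0\sqrt\nu$, we have $w^2=(1+z)/(k-1)>1$. Thus $s\ge(2+2\delta)\sqrt\nu$ in a small window.

Let $L=\sum_i\log\max(|s-\lambda_i|,\delta\sqrt\nu)$, where the $\lambda_i$ are the eigenvalues of $M_\nu$. By the Hoffman–Wielandt inequality, $L$ is $C$-Lipschitz in $M_\nu$. Hence $\mathbb Ee^{2L}\le C(\mathbb Ee^L)^2$. Also $|\det(sI-M_\nu)|\le e^L$, and the determinant equals $e^L$ outside an event of exponentially small probability. Cauchy–Schwarz now gives $\mathbb E\Delta^2\le C$ and

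$$\mathbb E|\det(sI-M_\nu)|\sim\mathbb E\det(sI-M_\nu)=He_\nu(s),$$

where $He_\nu$ is the monic Hermite polynomial.

The Plancherel–Rotach formula (Szegő, 1975, theorem 8.22.9) states that

$$He_\nu(s)\sim\nu^{\nu/2}w^\nu e^{\nu/(2w^2)}(1-w^{-2})^{-1/2},$$

locally uniformly in $w>1$. With Stirling's formula, this yields

$$\rho_p(x)\sim\frac{e^{\nu\Theta(u/\sqrt\nu)}}{c\sqrt{\pi p(1-w^{-2})}},\qquad\Theta(y)=\tfrac12\{1+\log(k-1)-y^2+w^{-2}\}+\log w.$$

The derivative $\Theta'(y)=-y+w^{-1}\sqrt{k/(k-1)}$ is decreasing. By equation 3.1, $\Theta(E_0)=0$ and $\Theta'(E_0)=-c$. The tangent at $E_0$ therefore gives

$$\nu\Theta(u/\sqrt\nu)\le-c\sqrt p(u-E_0\sqrt p)-\tfrac12\log(1+z)+O(1).$$

For $|x|\le3\log p$, equality holds with $o(1)$ in place of $O(1)$. At $E_0$ we have $(1+z)(1-w^{-2})=z+2-k$, so both claims follow from the definition of $m_p$. ∎

Lemma 2 and equation A.1 imply

$$P(\eta_p>x)\le Ce^{-x}+Ce^{-\delta p}.\tag{A.3}$$

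**Lemma 3.** *For some $\delta>0$, the following holds with probability at least $1-Ce^{-\delta p}$. If $\alpha\in\mathbb S^{p-1}$ and $|f(\alpha)|\ge(E_0-\delta)\sqrt p$, then the Hessian of $|f|$ at $\alpha$ is at most $-\delta\sqrt p\,I$, and some local maximum $\tau$ of $|f|$ satisfies*

$$|f(\tau)|-|f(\alpha)|\ge\delta\sqrt p\,|\alpha-\tau|^2.$$

**Proof of Lemma 3.** For some $\kappa>0$, we have $A_p\ge\kappa\sqrt p\,I$ except with exponentially small probability, uniformly in the window. The mean number of critical points with $|f|/\sqrt p\in[E_0-\epsilon,E_0+\epsilon]$ is at most $Ce^{c\epsilon p}$.

Take $\epsilon$ small, and apply Kac–Rice, Cauchy–Schwarz, and equation A.1. Outside an exponentially unlikely event, $T(p)\le(E_0+\epsilon)\sqrt p$, and every critical point of $|f|$ above $(E_0-\epsilon)\sqrt p$ has Hessian at most $-\kappa\sqrt p\,I$.

Third derivatives are $O(\sqrt p)$. So the Hessian is at most $-\kappa\sqrt p\,I/2$ on a ball around each such point, with a radius $r$ that does not depend on $\epsilon$. If $8\epsilon<\kappa r^2$, then $|f|<(E_0-\epsilon)\sqrt p$ on the boundary of the ball. Each component of $\{|f|\ge(E_0-\epsilon)\sqrt p\}$ contains a local maximum and hence lies in its ball. Both assertions follow. ∎

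The next lemma describes the effect of one high critical point on all larger dimensions. Build $W_j$ in equation 3.2 from $g_j=k^{-1/2}\partial_{p+j}f(e_1)$, and put $Q_j=\sum_{l\le j}(1+g_l^2)$.

**Lemma 4.** *For each $\epsilon>0$, there is $\epsilon'>0$ such that the following holds with probability tending to one as $p\to\infty$, uniformly in $|x|\le3\log p$. For every $q=p+j\ge p$, we have $\eta_q(f^x)=\max(\eta_q',\eta_q'')$, where*

*(a) $|\eta_q'-x-W_j|\le\epsilon Q_j$ if $j\le\epsilon'p$, and $\eta_q'=-\infty$ otherwise;*

*(b) $|\max(\eta_q'',-\log q)-\max(\eta_q,-\log q)|\le\epsilon$.*

**Proof of Lemma 4.** By equation A.1, we may assume that $\|f\|_q+\|f^x\|_q\le C\sqrt q$ for all $q\ge p$. By symmetry, it suffices to consider $\alpha_1\ge0$. We divide this hemisphere into three regions.

*1. The polar cap.* Fix a small $r$, and take $\epsilon'$ much smaller than $r^2$. For $j\le\epsilon'p$, the cap consists of the points $(e_1+y)/|e_1+y|$ with $y\perp e_1$ and $|y|\le r$. For larger $j$, the cap is empty. Let $\eta_q'$ be the largest level of $f^x$ on the cap, and $\eta_q''$ the largest level off it.

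The gradient of $f^x$ at $e_1$ is $b=\sqrt k\sum_{l\le j}g_le_{p+l}$. Except with exponentially small probability, $A_q\ge\delta\sqrt p\,I$ and $|A_q^{-1}b|\le C\sqrt{\epsilon'}\le r$. On the cap,

$$f^x=u+\langle b,y\rangle-\tfrac12\{1+O(r)\}\,y^TA_qy,$$

so the maximum there is $u+\frac12\{1+O(r)\}b^TA_q^{-1}b$.

The vector $b$ is independent of the orthogonally invariant matrix $A_q$. The Stieltjes transform of the semicircle law at $w+1/w$ is $1/w$, and $1/\{w\sqrt{k(k-1)}\}=G$ when $w^2=(1+z)/(k-1)$. Concentration of the spectrum and concentration on the sphere therefore give

$$b^TA_q^{-1}b=\{G+O(r)\}|b|^2/\sqrt p,$$

again except with exponentially small probability. Finally,

$$c\sqrt q(u-m_q)=x-\tfrac j2\log(1+z)+O(j\epsilon'+jp^{-1}\log p).$$

Since $ckG=z/(1+z)$, a small $r$ and a union bound over $j$ give (a).

*2. The middle latitudes.* Fix $r_0>0$, to be chosen in step 3. Put $s=p/q$ and $\alpha=(\sqrt t,\sqrt{1-t}\,y)$, where $y\in\mathbb S^{q-2}$. On this slice, $f^x$ equals

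$$ut^{k/2}+t^{(k-1)/2}(1-t)^{1/2}\langle b,y\rangle$$

plus an isotropic field that is independent of $b$. Given $b$, the expected maximum is a 1-Lipschitz function of $|b|$. At a cost of $O(1)$, we may therefore replace $b$ by an $N(0,k(1-s)I_{q-1})$ vector. The centered field then has covariance function

$$\xi(a)=\{t+(1-t)a\}^k-t^k-skt^{k-1}(1-t)a.$$

Apply lemma 1 with parameters $c\sqrt q$ and $z(1-t)$, using continuity at $t=1$. The expected maxima of $f^x$ and $-f^x$ on the slice are at most $\sqrt q\,B(t,s)+O(1)$. Here, with $\phi(t)=G+c(1-t)$,

$$B(t,s)=E_0\sqrt s\,t^{k/2}+\frac{\log\{1+z(1-t)\}}{2c}+\frac{c(1-t^k)+kG-skt^{k-1}\phi(t)}2.$$

We claim that

$$B(t,s)<E_0\quad\text{for }0<t\le1,\ 0\le s\le1,\ (t,s)\ne(1,1).\tag{A.4}$$

Put $\psi=t^{k/2-1}\phi$ and $G'=G(1+z)/(k-1)$. Equation 3.1 gives

$$\partial_sB=\tfrac12t^{k/2}(E_0s^{-1/2}-k\psi),\qquad\partial_tB(t,1)=\frac{k(k-1)}{2\phi}(\psi-G)(G'-\psi).$$

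The maximum of $\psi/G$ is $\frac23(1+z)\{(1+z)/(3z)\}^{1/2}$ for $k=3$ and $(1+z)^2/(4z)$ for $k=4$. It is less than $G'/G$, because $z>16/11$ and $z>3$, respectively. Also $kG'<E_0$, because $z<k(k-2)$. Hence $B$ increases strictly in $s$.

The function $\psi$ is strictly concave, with $\psi(0)=0$, $\psi(1)=G$, and $\psi'(1)<0$. Hence $B(t,1)$ first decreases and then increases. Since $B(0,1)=B(1,1)=E_0$, equation A.4 follows.

Off the cap and for $\alpha_1\ge r_0$, the pair $(t,s)$ lies in a compact set on which $B<E_0$. Apply gaussian concentration on a fine fixed grid of latitudes, and use the Lipschitz bound $C\sqrt q$ between them. This gives $|f^x|\le(E_0-\delta)\sqrt q$ on the region, with failure probability $Ce^{-\delta q}$. These probabilities are summable over $q\ge p$.

*3. The equator, $\alpha_1\le r_0$.* Put

$$\omega(\alpha)=\log q+\{c\sqrt q(m_q-|f(\alpha)|)\}_+.$$

Condition $f$ to be critical at a uniform point $\tau\in\mathbb S^{q-1}$, with value $u'$ in the window. With $v$ as in equation A.2, $\langle v,\tau\rangle$ is a directional derivative of $f$ at $e_1$. Given $\tau$, it is gaussian with variance at most $k$ and absolute mean at most $k|u'||\tau_1|^{k-1}\le C\sqrt q|\tau_1|$.

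Since $\sqrt q\,\tau_1$ is subgaussian, the inequality

$$q\tau_1^2+\langle v,\tau\rangle^2\le C\omega(\tau)\tag{A.5}$$

fails with probability at most $Ce^{-4\omega(\tau)}$ if $C$ is large. By Kac–Rice, lemma 2, and Cauchy–Schwarz, it holds at all critical points in the window, except with probability $O(q^{-2})$.

We may also assume that $\eta_q\le3\log q$ and that lemma 3 applies, for all $q\ge p$. If $|f(\alpha)|\ge(E_0-\delta)\sqrt q$, that lemma supplies $\tau$ with $\omega(\tau)\le\omega(\alpha)$ and $q|\alpha-\tau|^2\le C\omega(\alpha)$. Because $|v|\le C\sqrt q$, equation A.5 extends to $\alpha$. Equation A.2 then gives

$$q\alpha_1^2\le C\omega(\alpha),\qquad c\sqrt q\,|f^x(\alpha)-f(\alpha)|\le C|\alpha_1|\,\omega(\alpha).\tag{A.6}$$

Suppose that $\alpha_1\le r_0$ and $f^x(\alpha)$ has level at least $-\log q$. Since $|f^x-f|\le Cr_0^2\sqrt q$ there, equation A.6 applies if $r_0$ is small. It gives $\omega\le2\log q+Cr_0\omega$, so $\omega\le4\log q$ for small $r_0$. The levels of $f^x(\alpha)$ and $f(\alpha)$ then differ by $O(q^{-1/2}\log^{3/2}q)$.

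Conversely, suppose that $f(\alpha)$ has level at least $-\log q$. Then $\omega\le2\log q$, and equation A.6 gives $|\alpha_1|\le r_0$ and the same bound on the difference of levels. Together with step 2, this proves (b). ∎

**Lemma 5.** *Let $\mathcal A$ be an event determined by $(g_j)_{j\ge1}$, and let $\mathcal B$ be determined by $(T(q))_{q\ge p}$. In the window,*

$$|\mathbb E[\Delta1_{\mathcal A}1_{\mathcal B}]-P(\mathcal A)P(\mathcal B)|\le Cp^{-1/2}.$$

**Proof of Lemma 5.** The variable $Y_1=\Delta1_{\mathcal A}$ has mean $P(\mathcal A)$ and bounded variance. It depends only on the independent coefficients of the monomials $\alpha_1^{k-2}\alpha_a\alpha_b$, for $2\le a,b\le p$, and $\alpha_1^{k-1}\alpha_{p+j}$. It is symmetric in the coordinates $2,\dots,p$.

For $i\le p$, define $Y_i$ by exchanging coordinates $1$ and $i$. This leaves $\mathcal B$ unchanged. So $\mathbb E[Y_11_{\mathcal B}]=\mathbb E[\bar Y1_{\mathcal B}]$, where $\bar Y$ is the average of the $Y_i$.

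Let $\mathcal C_i$ be the set of coefficients shared by $Y_1$ and $Y_i$. Each coefficient belongs to at most two of these sets. Symmetry and Hoeffding's decomposition give

$$\sum_{i=2}^p|\operatorname{Cov}(Y_1,Y_i)|\le\sum_{i=2}^p\operatorname{Var}\mathbb E[Y_1\mid\mathcal C_i]\le2\operatorname{Var}Y_1.$$

Thus $\operatorname{Var}\bar Y\le C/p$, which proves the lemma. ∎

**Proof of Theorem 1.** Let $\Lambda=\sum_{p\ge n}e^{-x_p}$, and suppose first that $\Lambda\le K$ for a fixed $K$.

*1. The limit probability.* At every time, the particles defining $\zeta$ have intensity $e^{-x}dx$. Classify those that exceed the boundary by their last exceedance. This gives $P(\zeta_p\le x_p,\ p\ge n)=e^{-V}$, where

$$V=\sum_{p\ge n}\int_{x_p}^\infty e^{-x}\pi_p(x)\,dx,\qquad\pi_p(x)=P(x+W_j\le x_{p+j}\text{ for all }j\ge1).\tag{A.7}$$

The particles that exceed at both $p$ and $p+j$ have total intensity

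$$\mathbb E\min(e^{-x_p},e^{W_j-x_{p+j}})\le\gamma^je^{-(x_p+x_{p+j})/2}.$$

Under the intensity measure, the number of exceedances of a particle therefore has integral $\Lambda$, and its square has integral at most $\Lambda(1+\gamma)/(1-\gamma)$. By Cauchy–Schwarz,

$$\frac{1-\gamma}{1+\gamma}\,\Lambda\le V\le\Lambda.\tag{A.8}$$

*2. A differential equation.* For $x\ge x_p$, put

$$H_p(x)=P(\eta_p\le x,\ \eta_q\le x_q\text{ for all }q>p).$$

The norm $\|f\|_p$ is almost everywhere differentiable in the coefficients, so its maximizer is almost surely unique up to sign. By Kac–Rice, $H_p$ is absolutely continuous, with

$$H_p'(x)=\rho_p(x)\,\mathbb E\big[\Delta\,1\{\eta_p(f^x)\le x,\ \eta_q(f^x)\le x_q\text{ for all }q>p\}\big].$$

Write $H_p'=e^{-x}\pi_pH_p+r_p$. We claim that

$$\sum_{p\ge n}\int_{x_p}^\infty|r_p(x)|\,dx\to0\tag{A.9}$$

uniformly over $\Lambda\le K$. By equation A.3, the levels $x>3\log p$ contribute $O(\sum_{p\ge n}p^{-3})$.

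At the remaining levels, replace the indicator by $1_{\mathcal A}1_{\mathcal B}$, where $\mathcal A$ and $\mathcal B$ are the events defining $\pi_p(x)$ and $H_p(x)$. Lemmas 2 and 5 then give $e^{-x}\{\pi_pH_p+o(1)\}$. The exceptional event of lemma 4 has $\Delta$-weight $o(1)$. Outside it, the replacement changes the indicator only if one of the following occurs:

(i) $|\eta_p-x|\le\epsilon$, or $|\eta_q-x_q|\le\epsilon$ for some $q>p$;

(ii) $|x+W_j-x_{p+j}|\le\epsilon Q_j$ for some $j\ge1$;

(iii) $x+W_j>x_{p+j}$ for some $j>\epsilon'p$.

By lemma 2 and equation A.1, event (i) has probability at most $CK\epsilon+o(1)$. Its $\Delta$-weight is thus at most $C\sqrt{K\epsilon}+o(1)$.

Events (ii) and (iii) are independent of $\Delta$. Use $e^{-x}\le e^{-(x_p+x)/2}$, integrate over $x$, and note that $\sum_pe^{-(x_p+x_{p+j})/2}\le K$. The total contribution of these events is at most

$$CK\sum_{j\ge1}\mathbb E\big[e^{W_j/2}\sinh(\epsilon Q_j/2)\big]+CK\sum_{j>\epsilon'n}\gamma^j.$$

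The first sum is half the difference of two geometric series, whose ratios tend to $\gamma<1$ as $\epsilon\to0$. Letting $n\to\infty$ and then $\epsilon\to0$ proves equation A.9.

*3. Integration.* We have $H_p(\infty)=H_{p+1}(x_{p+1})$, and $H_p(x_p)\to1$ by equation A.3. Integrate the differential equation successively over the intervals $[x_p,\infty]$, using the integrating factor determined by equation A.7. This factor is at most one, so

$$|H_n(x_n)-e^{-V}|\le\sum_{p\ge n}\int_{x_p}^\infty|r_p|\to0.$$

If $\Lambda>K$, raise the boundary until $\Lambda=K$. By monotonicity and equation A.8, both original probabilities are at most $\exp\{-K(1-\gamma)/(1+\gamma)\}+o(1)$. Now let $K\to\infty$. ∎

### A.2 The Empirical Version

Assume that $(p^*)^{k-1}=o(N)$. By section 2.1, we take $X_i\sim N(0,I_{p^*})$ and use coordinate subspaces. Put $p_0=\lceil N^{1/100}\rceil$. We may enlarge $p^*$ so that $p^*\ge p_0$, setting $x_p=\infty$ in the added dimensions. A quantity is *negligible* if it is $O(N^{-D})$ for every $D$. The vector of the first $p$ coordinates of $X$ is written $X_{[p]}$.

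Let $h_X$ be the form that equals $He_k(\langle X,\alpha\rangle)/\sqrt{k!}$ on the unit sphere. It has the same mean and covariance as $f$. Put $F_N=N^{-1/2}\sum_ih_{X_i}$. A *hybrid* is a sum $N^{-1/2}\sum_ih_i$ in which each $h_i$ is either $h_{X_i}$, an independent copy of $f$, or zero.

For a small fixed $\lambda>0$, define

$$\|F\|_p^*=\max|F(\alpha)+\lambda\nabla^2F(\alpha)[v,v]|,$$

where the maximum is over orthonormal $\alpha,v\in\mathbb R^p$. This norm is equivalent to $\|F\|_p$. At the high points covered by lemma 3, the added term lowers $|f|$ by at least $\lambda\delta\sqrt p$. Elsewhere it changes $|f|$ by at most $C\lambda\sqrt p$. With equation A.1, we obtain

$$\mathbb E\|f\|_p^*\le(E_0-5\delta_1)\sqrt p$$

for some $\delta_1\in(0,\delta_0)$.

Call $F$ *regular* if $\|F\|_p\le2\sqrt p$ and $\|F\|_p^*\le(E_0-4\delta_1)\sqrt p$ for all $p_0\le p\le p^*$. For regular $F$,

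$$\nabla^2|F|\le-\delta_1\sqrt p\,I\quad\text{wherever }|F|\ge(E_0-3\delta_1)\sqrt p.\tag{A.10}$$

**Lemma 6.** *Fix $\epsilon>0$, and let $\|\cdot\|$ be $\|\cdot\|_p$ or $\|\cdot\|_p^*$, with $p_0\le p\le p^*$. Each hybrid satisfies $\|F\|\le\mathbb E\|f\|+\epsilon\sqrt p$, except with uniformly negligible probability. In particular, each hybrid is regular except with negligible probability.*

**Proof of Lemma 6.** An $\epsilon$-net of the pairs $(\alpha,v)$, taken with both signs, gives at most $(C/\epsilon)^{2p}$ linear functionals $L$ with

$$(1-C\epsilon)\|F\|\le\max_LL(F)\le\|F\|.$$

Put $J(F)=\{\sum_Le^{\beta\sqrt pL(F)}\}^{\epsilon/\beta}$. Fix $\beta\ge1$ so large that the number of functionals is at most $e^{\beta\epsilon p}$. For a hybrid with only gaussian or zero summands, concentration gives

$$\mathbb EJ\le\exp(\epsilon\sqrt p\,\mathbb E\|f\|+C\epsilon^2p).\tag{A.11}$$

Replace the summands one at a time by $h_X1\{|X_{[p]}|\le2\sqrt p\}$. The truncation has a negligible effect on probabilities and on the first two moments. If $F$ is the sum of the other terms, then

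$$J(F+N^{-1/2}h)/J(F)=\big\langle e^{\beta sL(h)}\big\rangle^{\epsilon/\beta},\qquad s=\sqrt{p/N},$$

where the brackets denote an average over $L$ with weights independent of $h$.

By Jensen's inequality, the third derivative of this expression on $[0,s]$ is bounded by

$$C\big\langle|L(h)|^3e^{\beta s|L(h)|}\big\rangle\big\langle e^{\beta s|L(h)|}\big\rangle.$$

This has bounded mean when $h$ is gaussian. For the truncated $h_X$, we have $|L(h)|\le C(1+a)^k$, where $a\le2\sqrt p$ is the length of the projection of $X$ on a fixed plane. Therefore

$$s|L(h)|\le C(p^{k-1}/N)^{1/2}(1+a^2)=o(1)(1+a^2),$$

and the mean is again bounded.

The first two Taylor terms have matching means, up to negligible errors. Each replacement thus multiplies $\mathbb EJ$ by $1+O(s^3)$, and all replacements together multiply it by $e^{o(p)}$. So equation A.11 holds for truncated hybrids, with a larger $C$. Apply Markov's inequality and rescale $\epsilon$. ∎

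Fix a boundary with $\sum_{p=n}^{p^*}e^{-x_p}\le K$. All estimates below are uniform over such boundaries. We assign to a form $F$ a list of *heights*, using the dimensions $p\in[n,p^*]$ with $x_p<\infty$:

- If $p\ge p_0$, each pair $\pm\tau$ of local maxima of $|F|$ on $\mathbb S^{p-1}$ with $|F(\tau)|\ge(E_0-\delta_1)\sqrt p$ contributes $c\sqrt p(|F(\tau)|-m_p)-x_p$.
- If $p<p_0$, there is one height. It is obtained by replacing $|F(\tau)|$ with $p_0^{-2}\log\sum_\alpha2\cosh\{p_0^2F(\alpha)\}$, where the sum is over a $1/N$-net of $\mathbb S^{p-1}$ with at most $(3N)^p$ points.

For regular $F$, a height of the second kind equals $\eta_p(F)-x_p+o(1)$. Hence the largest height $\mathcal M(F)$ agrees with $\max_p\{\eta_p(F)-x_p\}$ up to $o(1)$, once both are truncated below at $-1$. Put

$$\Phi_\beta(F)=\sum_ie^{\beta y_i},$$

where the $y_i$ are the heights.

Suppose that $F$ is regular and that $D$ is a form with $\|D\|_p=o(\sqrt p)$, uniformly for $p_0\le p\le p^*$. By equation A.10 and the implicit function theorem, each listed maximum continues smoothly to a local maximum of $|F+D|$. Conversely, every local maximum of $|F+D|$ above $(E_0-\delta_1/2)\sqrt p$ arises in this way.

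Strong concavity also separates the listed maxima of either form by a fixed distance, so there are at most $e^{Cp}$ of them. Those below $(E_0-\delta_1/2)\sqrt p$ have height at most $-c\delta_1p/3$. Thus there is $\beta_0\ge2$ such that, for $\beta\ge\beta_0$,

$$\Phi_\beta(F+D)=\sum_ie^{\beta y_i(D)}+O(e^{-p_0}),\tag{A.12}$$

where the $y_i(D)$ are the continuations of the heights of $F$.

**Lemma 7.** *Fix $\beta\ge\beta_0$ and a smooth function $\varphi$ on $[0,\infty]$ whose derivative has compact support in $(0,\infty)$. Then*

$$\mathbb E\varphi(\Phi_\beta(F_N))-\mathbb E\varphi(\Phi_\beta(f))\to0.$$

**Proof of Lemma 7.** We replace one summand at a time. Condition on the sum $F$ of the other terms, which we may assume to be regular. Let $h$ be $h_X$ or a copy of $f$. Outside an event of negligible probability, $|X_{[p]}|\le2\sqrt p$ in the first case and $\|h\|_p\le2\sqrt p$ in the second, for all $p_0\le p\le p^*$.

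For $0\le t\le N^{-1/2}$, we then have $\|th\|_p\le Cp^{k/2}/\sqrt N=o(\sqrt p)$. So equation A.12 applies. Write $y_i(t)=y_i(th)$ and $\Phi(t)=\sum_ie^{\beta y_i(t)}$.

Put $\bar p=\max(p^*,p_0^8)$, so that $\bar p^{\,k-1}=o(N)$. We claim that

$$|y_i^{(l)}(t)|\le C\bar p^{\,l/2}a_i^C\quad(1\le l\le4),\qquad|y_i(t)-y_i(0)|\le o(1)\,a_i^2,\tag{A.13}$$

where, before truncation, each $a_i-1$ is zero or the absolute value of a standard normal variable.

For $p<p_0$, we have $\|h\|_p\le Cp_0^2$. Direct differentiation gives $|y_i^{(l)}|\le Cp_0^{4l}$, so we can take $a_i=1$.

For $p\ge p_0$, consider a listed maximum $\tau$, say with $F(\tau)>0$. Put $s=t\sqrt p$, and use the chart

$$\alpha(w)=\frac{\tau+w/\sqrt p}{|\tau+w/\sqrt p|},\qquad w\perp\tau.$$

Up to an additive constant, $y_i/c$ is the local maximum of $\sqrt pF(\alpha(w))+sh(\alpha(w))$. This function has Hessian at most $-\delta I$. Its first term has bounded derivatives of every fixed order at least two.

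If $h=h_X$, the derivatives of $\langle X,\alpha(w)\rangle$ are bounded. Those of $h(\alpha(w))$ are therefore at most $Ca^{k-1}$, where $a=1+|\langle X,\alpha(w)\rangle|\le3\sqrt p$. Differentiating the critical point equation along the path $w(s)$ gives

$$|w'|\le Ca^{k-1},\qquad|a'|\le Cp^{(k-2)/2}a.$$

Since $sp^{(k-2)/2}=o(1)$, Gronwall's inequality gives $a(s)\le2a(0)$. Further differentiation bounds $w''$ and $w'''$ by $Ca(0)^C$. Finally, $dy_i/ds=c\,h(\alpha(w(s)))$ and $s\,a(0)^k=o(1)\,a(0)^2$. This proves equation A.13 with $a_i=a(0)$.

If $h$ is gaussian, the derivatives of $h(\alpha(w))$ are bounded. The same calculation then applies with $a_i=1+|h(\tau)|$.

Let $\varpi_i(t)=e^{\beta y_i(t)}/\Phi(t)$. The function $\varphi(e^y)$ has bounded derivatives in $y$, so equation A.13 gives

$$\Big|\frac{d^l}{dt^l}\varphi(\Phi(t))\Big|\le C\bar p^{\,l/2}\sum_i\varpi_i(t)a_i^C.$$

By Jensen's inequality,

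$$\varpi_i(t)\le\varpi_i(0)e^{o(1)a_i^2}\sum_j\varpi_j(0)e^{o(1)a_j^2}.$$

The weights $\varpi_i(0)$ do not depend on $h$. Hence the supremum over $t$ of the absolute $l$th derivative has truncated mean $O(\bar p^{\,l/2})$.

At $t=0$, the $l$th derivative is a homogeneous polynomial of degree $l$ in $h$. It is determined by $F$ and bounded by $N^C\|h\|_{p^*}^l$, so removing the truncation changes its mean negligibly. For $l=1,2$, the means agree for the two choices of $h$. When $k=3$, both laws of $h$ are symmetric, and the means also agree for $l=3$.

By Taylor's theorem, the $N$ replacements together cost $O(\bar p^{\,2}/N)$ for $k=3$ and $O(\bar p^{\,3/2}/N^{1/2})$ for $k=4$. Both bounds tend to zero. ∎

**Proof of Theorem 2.** We first account for centering and sphering.

*1. Kurtosis.* Put $\bar H_j(\alpha)=N^{-1}\sum_iHe_j(\langle X_i,\alpha\rangle)$. For $1\le j\le4$, its maximum modulus on $\mathbb S^{p^*-1}$ is $O_P(\sqrt{p^*/N})$. This is standard for $j\le2$, and follows from lemma 6 in degrees 3 and 4.

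The sample excess kurtosis in direction $\alpha$ is

$$\frac{\bar H_4-4\bar H_1\bar H_3-3\bar H_2^2+12\bar H_1^2\bar H_2-6\bar H_1^4}{(1+\bar H_2-\bar H_1^2)^2}=\bar H_4+O_P(p^*/N).$$

Hence $\max_p|\hat\eta_p-\eta_p(F_N)|=O_P\{(p^*)^{3/2}N^{-1/2}\}=o_P(1)$. In this case, put $\hat F=F_N$.

*2. Skewness.* Write the sample covariance as $R^TR$, with $R$ upper triangular, and put

$$Z_i=R^{-T}(X_i-\bar X),\qquad\hat F(\alpha)=(6N)^{-1/2}\sum_i\langle Z_i,\alpha\rangle^3.$$

Since $R$ preserves each $\mathbb R^p$, we have $\hat\eta_p=\eta_p(\hat F)$. Expanding the cubes gives

$$F_N(\alpha)=\hat F(R\alpha)+\sqrt{N/6}\,\big\{3\langle\bar X,\alpha\rangle(|R\alpha|^2-|\alpha|^2)+\langle\bar X,\alpha\rangle^3\big\}.$$

By Bartlett's decomposition, $(Z_i)$, $R$, and $\bar X$ are independent. The entries of $\sqrt NR$ are independent. They are standard normal above the diagonal, and the $j$th diagonal entry is $\chi_{N-j}$.

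Except with negligible probability, the restrictions of $R-I$ and $\bar X$ to $\mathbb R^p$ therefore have norm $O(\sqrt{p/N})$ for all $p_0\le p\le p^*$. Thus $D=F_N-\hat F$ satisfies $\|D\|_p\le Cp/\sqrt N$, and $\hat F$ is regular by lemma 6.

Condition on $(Z_i)$, and let $\tau$ be a listed maximum of $\hat F$. By equation A.10, adding $D$ changes its height by $O(\sqrt p\,|D(\tau)|+\|D\|_p^2)$. The Euclidean gradient of $\hat F$ in $\mathbb R^p$ at $\tau$ is $3\hat F(\tau)\tau$. So the change is at most

$$C\frac p{\sqrt N}\,\big|\sqrt N\,\tau^T(R-I)\tau\big|+C\frac{p^2}N.$$

The variable inside the modulus is uniformly subgaussian. Heights with $p<p_0$ change by $o(1)$. Averaging with the weights $e^{\beta y_i}/\Phi_\beta(\hat F)$ and using equation A.12, we obtain

$$\Phi_\beta(F_N)=\{1+o_P(1)\}\Phi_\beta(\hat F)+o_P(1).$$

Hence lemma 7 holds with $\hat F$ in place of $F_N$ for both values of $k$.

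*3. Removing the smoothing.* By lemma 2, the heights of the critical points of $f$ in the window have total intensity at most $CKe^{-y}dy$, summed over all $p\ge n$. This gives uniform tightness of their maximum from above. Since $\beta_0\ge2$, it also bounds the mean of $\sum_{y_i\le L}e^{\beta_0y_i}$ for each $L$.

With probability tending to one, no $T(p)$ with $p\ge n$ lies above the window. Dimensions $p<p_0$ with $T(p)$ below the window contribute $o(1)$ in total. Therefore $\Phi_{\beta_0}(f)$ is tight, and so is $\Phi_{\beta_0}(\hat F)$ by lemma 7.

Given $\epsilon$ and $L$, choose $\beta$ with $Le^{-(\beta-\beta_0)\epsilon}\le1/2$. If $\mathcal M\le-\epsilon$ and $\Phi_{\beta_0}\le L$, then $\Phi_\beta\le1/2$. If $\Phi_\beta\le1$, then $\mathcal M\le0$. Let $(F,F')$ be $(f,\hat F)$ in either order. Lemma 7 gives

$$P\{\mathcal M(F)\le-\epsilon\}\le P\{\mathcal M(F')\le0\}+P\{\Phi_{\beta_0}(F)>L\}+o(1).$$

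Let $L\to\infty$, and apply this inequality to the boundaries shifted by $\pm2\epsilon$. By theorem 1 and steps 1 and 2,

$$\exp(-Ve^{4\epsilon})-o(1)\le P(\hat\eta_p\le x_p,\ n\le p\le p^*)\le\exp(-Ve^{-4\epsilon})+o(1).$$

Letting $\epsilon\to0$ proves the theorem for $\Lambda\le K$. The last paragraph of the proof of theorem 1 removes this restriction. ∎

**Proof of Theorem 3.** In equation 2.1, take $v$ to be the projection of $e_1$ on $L_p$, scaled so that $|v|^2=N$. Then $v_1^2=p\{1+o_P(1)\}$.

The law of $v$ is invariant under rotations that fix $e_1$ and $\mathbf 1$. Given $v_1$, the other coordinates are therefore distributed as a standardized gaussian sample, multiplied by $1+O_P(p/N)$ and shifted by $-v_1/(N-1)$. Thus

$$N^{-1}\sum_{i\ge2}v_i^k-3\delta_{k,4}=O_P(p/N+N^{-1/2}).$$

It follows that

$$\hat T(p)\ge\{1+o_P(1)\}\frac{p^{k/2}}{\sqrt{k!N}}-O_P(1).$$

Under the hypothesis, this exceeds $(E_0+\delta)\sqrt p$ with probability tending to one. ∎

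**Proof of Corollaries 1 and 2.** Corollary 1 follows from theorem 2 and equation A.8.

For corollary 2, note that $\theta>0$ because $W$ has negative drift. Each $\hat\eta_p$ with fixed $p$ is tight. So we can choose $n\to\infty$ slowly enough that $n=o(p^*)$ and $\max_{p<n}|\hat\eta_p|=o_P(\log p^*)$.

Fix $s\in(0,1)$. Take $x_p=\log(\theta p^*)+a$ on $[n,sp^*]$ and $x_p=\log(\theta p^*)+b$ on $(sp^*,p^*]$. Since $W_j\to-\infty$, the $p$th term of equation A.7 is $\{\theta+o(1)\}e^{-x_p}$ for all but $o(p^*)$ of these indices. Hence

$$V\to se^{-a}+(1-s)e^{-b}.$$

The two centered block maxima therefore converge to independent Gumbel variables with locations $\log s$ and $\log(1-s)$. Their maximum is standard Gumbel, and the first is the larger with probability $s$. ∎
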